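# Polylogarithmic-Arity Relational Pooling Identifies Randomly Perturbed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Pooling (RP) yields a most-powerful graph representation at factorial cost. Its $k$-ary version pools only over $k$-vertex subgraphs, but on worst-case graphs with $n$ vertices even $k=0.99n$ loses information. We show that slight noise removes this obstruction. Take any simple graph and flip each vertex pair independently with probability between $C/n$ and $1/2$, where $C$ is an absolute constant. With high probability, exactly evaluated $k$-ary RP with $k=(\log n)^{O(1)}$ separates the result from every nonisomorphic graph on $n$ vertices. Equivalently, the perturbed graph is reconstructible from its subgraphs of polylogarithmic size. The noise level is optimal up to a constant factor: at flip probability $c/n$, some graphs still require linear arity. At flip probability $2\log n/n$, counts of trees with $O(\log n\log\log n)$ vertices suffice.

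## 1. Introduction

Models for molecules, social networks and other relational data often describe a graph through its small subgraphs. Murphy et al. (2019) give this idea a general form. Their Relational Pooling averages an arbitrary function over all vertex orderings, which separates all nonisomorphic graphs. To save computation, their *$k$-ary RP* shows the function only the first $k$ vertices of each ordering. They leave open how much representation power such savings cost.

In the worst case the cost is severe. For every $\theta<1$ there are arbitrarily large nonisomorphic graphs with the same multiset of $\lfloor\theta n\rfloor$-vertex subgraphs (Nýdl, 1992). Whether even $k=n-1$ always suffices is the Kelly–Ulam Reconstruction Conjecture. Uniformly random graphs need only logarithmic arity (Farhadian, 2020), but they are dense and have none of the structure of real data.

In this work we study $k$-ary RP in the smoothed setting of Spielman & Teng (2004). An adversary chooses the graph, and a few random edges are then added or deleted. We find that the required arity drops from linear to polylogarithmic as soon as the expected number of flips per vertex exceeds a constant.

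*Contributions.* (1) We prove that after $O(n)$ random flips, any simple graph is identified with high probability by exact $k$-ary RP with $k=(\log n)^{O(1)}$. The competing graph is unrestricted. In particular, a strong form of the Reconstruction Conjecture holds with high probability near every graph. (2) We show that after $O(n\log n)$ random flips, tree patterns of size $O(\log n\log\log n)$ suffice. (3) We prove that the amount of noise in (1) is optimal up to a constant factor, and that the arity in (2) is optimal up to a factor $O((\log\log n)^2)$.

## 2. $k$-ary Relational Pooling on Perturbed Graphs

**Notation.** Graphs are simple and undirected, with vertex set $V$, $n=|V|$ and adjacency matrix $A$. Vertices may carry attributes from a finite set, which we call *colors*. Edges carry no attributes. We write $\log$ for the natural logarithm and $\lg$ for the binary one. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly over the initial graph.

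**$k$-ary RP.** For a function $\vec f$ of ordered $k$-vertex graphs, $k$-ary RP computes

$$\bar{\bar f}^{(k)}(G)=\frac{(n-k)!}{n!}\sum_{x_1,\dots,x_k\ \text{distinct}}\vec f\big(G[x_1,\dots,x_k]\big).\tag{1}$$

We say that $k$-ary RP *identifies* $G$ if, for some $\vec f$, this value differs from $\bar{\bar f}^{(k)}(H)$ for every $n$-vertex graph $H\not\cong G$.

The *$k$-deck* of $G$ is the multiset of isomorphism types of its induced $k$-vertex subgraphs. It determines (1), and a one-hot $\vec f$ recovers it. Thus $k$-ary RP identifies $G$ exactly when $G$ is determined by its $k$-deck, and one $\vec f$ serves for all such $G$. The $k$-deck also determines all smaller decks.

**Perturbed graphs.** Let $\mathcal G(n,p)$ denote the binomial random graph.

*Definition 2.1.* A random graph $G$ is a *$p$-perturbation* if $G=G_0\triangle R$, where $G_0$ is any fixed or random graph and $R\sim\mathcal G(n,p)$ is independent of it. Here $\triangle$ is the symmetric difference of edge sets. ◇

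For $p<1/2$, every random graph with independent edges whose probabilities $p_e$ lie in $[p,1-p]$ is a $p$-perturbation. To see this, put $e$ in $G_0$ with probability $(p_e-p)/(1-2p)$. So the positive results below also cover larger flip probabilities up to $1/2$. They cover stochastic block models and exchangeable graphon models too, provided the edge probabilities lie in $[p,1-p]$.

### 2.1 Representation Power

**Theorem 2.1.** *There are absolute constants $C$ and $a$ such that the following holds. If $G$ is a $(C/n)$-perturbation, then w.h.p. $k$-ary RP identifies $G$ for every $k$ with $(\log n)^a\le k\le n$.*

At the smallest such arity, the sum in (1) has quasipolynomially many terms. The theorem does not require $G$ to be connected or asymmetric. At this noise level a constant fraction of the vertices is untouched, so $G$ may keep many automorphisms.

Two special cases concern reconstruction alone. First, the sparse random graph $\mathcal G(n,C/n)$ is w.h.p. determined by a deck of polylogarithmic card size. Second, every sufficiently large graph is within $O(n)$ edge flips of a graph with this property.

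### 2.2 Tractability via Tree Patterns

Murphy et al. (2019) suggest ignoring some subgraphs to save further computation. With slightly more noise, trees alone are enough.

**Theorem 2.2.** *Let $G$ be an unattributed $(2\log n/n)$-perturbation. W.h.p. $G$ is determined up to isomorphism, among all graphs, by its homomorphism counts from trees with $O(\log n\log\log n)$ vertices. In particular, RP of that arity identifies $G$.*

Each of these counts can be evaluated exactly in polynomial time, by dynamic programming on the tree.

### 2.3 Limits on Noise and Arity

**Theorem 2.3.**

*(a) There is $c>0$ such that for every large $n$ some bounded-degree graph $G_0$ has the following property. If $p\le c/n$, then with probability at least $0.99$, $k$-ary RP fails to identify $G_0\triangle\mathcal G(n,p)$ for every $k\le cn$.*

*(b) If $10/n\le p\le2\log n/n$, then w.h.p. $k$-ary RP fails to identify $\mathcal G(n,p)$ for every $k\le\log n/(8\log\log n)$.*

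All proofs appear in the Supplementary Material.

**How can small subgraphs locate a single vertex?** The proof of Theorem 2.1 has three parts.

1. A deck reveals the residues of small rooted counts modulo small primes. These residues can therefore be treated as vertex colors, at a polylogarithmic cost in arity.
2. The parities of rooted tree counts give a unique color to every vertex in the 7-core of $R$. This holds for every $G_0$ because the counts are polynomials in the noise whose top-degree terms do not involve $G_0$.
3. The uniquely colored vertices break the rest of the graph into components of logarithmic size, apart from adjacencies that the colors already predict.

## 3. Related Work

Cotta et al. (2021) connected subgraph pooling to graph reconstruction. Reconstruction from $k$-decks goes back to Kelly (1957) and is surveyed by Kostochka & West (2021). For uniformly random graphs, $k=(1/2+o(1))n$ suffices (Müller, 1976; Spinoza & West, 2019), as does $k=3\lg n$ (Farhadian, 2020). Three vertex-deleted subgraphs suffice as well (Bollobás, 1990). We know of no earlier polylogarithmic bound for random graphs of large constant average degree, or for sparse perturbations of arbitrary graphs.

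The closest work is the smoothed analysis of graph isomorphism by Anastos et al. (2025), which improves on Gaudio et al. (2025). They show that color refinement canonically labels perturbed graphs for $p\ge(1+\varepsilon)\log n/n$. For $p\ge100/n$ they give a canonical labeling algorithm based on the two-dimensional Weisfeiler–Lehman (WL) test. We borrow their overall plan: first label a core of the noise graph, then use further randomness to break a graph of unpredicted adjacencies into small components.

Their results do not bound the arity. Color refinement is equivalent to counting trees of *unbounded* size (Dvořák, 2010; Dell et al., 2018). For example, it identifies the path $P_{2\ell}$, although that path has the same $\ell$-deck as $C_{\ell+1}+P_{\ell-1}$ (Spinoza & West, 2019). Our task is to carry out every step with patterns of polylogarithmic size.

Several tools come from elsewhere. Kolaitis & Kopparty (2013) analyzed parities of subgraph counts in dense random graphs through their top-degree terms, using the Cauchy–Schwarz method of Babai et al. (1992) and Viola & Wigderson (2008). We also use modulus-amplifying polynomials (Beigel & Tarui, 1994) and a standard halving argument (see Wigderson & Yehudayoff, 2016). Theorem 2.3(a) uses the graphs of Cai et al. (1992), in the form and with the nonisomorphism proof of Roberson (2022).

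## 4. Conclusions

In the smoothed setting, the arity that RP needs falls from linear to polylogarithmic at flip probability $\Theta(1/n)$. Three questions remain. Our exponent $a$ is large, and we do not know whether arity $O(\log n)$ suffices. The constants $c$ and $C$ do not match. Finally, our proofs use the low-order digits of exact counts, so they give no guarantee when (1) is estimated by sampling, as it is in $\pi$-SGD.

# Supplementary Material

Throughout, $n$ is large and we condition on $G_0$. We use the Chernoff bound in the following form: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

## A. Reading Vertex Colors from a Deck

The *type* of a tuple of vertices records its equalities, adjacencies and colors. A *count of size $k$* is an integer combination of expressions $\sum_{\mathbf x\in V^j}\phi(\mathrm{type}(\mathbf x))$, where $j\le k$ and $\phi$ is integer-valued. Two $n$-vertex graphs with the same $k$-deck agree on all counts of size $k$.

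A *rooted count of size $s$* is defined likewise from the functions $x\mapsto\sum_{\mathbf y\in V^j}\phi(\mathrm{type}(x,\mathbf y))$ with $j\le s$. Sizes add under multiplication.

*Definition A.1.* Let $q$ be prime, and let $\chi'$ refine a coloring $\chi$ of $G$. We call $\chi'$ *$(s,q)$-readable from $\chi$* if any two vertices with different $\chi'$-colors differ modulo $q$ in some rooted count of size $s$ of $(G,\chi)$. ◇

**Lemma A.1.** *Every nonempty set of $N$ vectors has a member that can be singled out by prescribing at most $\lg N$ coordinates.*

*Proof.* While several vectors remain, take a coordinate on which they disagree and prescribe its least frequent value among them. At least one and at most half of them survive. ∎

**Lemma A.2.** *Suppose $\chi'$ is $(s,q)$-readable from $\chi$ and $(G,\chi')$ is determined by its $t$-deck, where $s,t\ge1$. Then $(G,\chi)$ is determined by its $k$-deck whenever $9qs(t\lg n)^2\le k\le n$.*

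*Proof.* Let $H$ be a colored graph with the same $k$-deck as $(G,\chi)$. In either graph, the *signature* of a vertex lists the residues modulo $q$ of all rooted counts of size $s$. The *description* of a $t$-tuple lists its type and the signatures of its entries. Let $\sigma(d)$ be the number of tuples with description $d$ in $G$ minus the number in $H$. We claim that $\sigma=0$.

Suppose not. By Lemma A.1, some $h\le\lg(2n^t)$ conditions single out one point $d$ in the support of $\sigma$. Each condition either prescribes the type or has the form $f(x_i)\equiv\alpha\pmod q$.

Put $b=\lceil t\lg n\rceil+1$ and

$$\Pi(z)=\sum_{j=b}^{2b-1}\binom{2b-1}{j}z^j(1-z)^{2b-1-j}.$$

In $\mathbb Z[z]$, the polynomial $z^b$ divides $\Pi$ and $(1-z)^b$ divides $1-\Pi$. By Fermat's little theorem, $\Pi\big(1-(f(x_i)-\alpha)^{q-1}\big)$ is therefore congruent modulo $q^b$ to the indicator of $f(x_i)\equiv\alpha\pmod q$.

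Multiply these expressions, together with the indicator of the type if one is prescribed, and sum over all $t$-tuples. The result is a count of size at most $t+h(q-1)(2b-1)s\le k$, so it has the same value on $G$ and $H$. Hence $\sigma(d)\equiv0\pmod{q^b}$. This contradicts $0<|\sigma(d)|\le n^t<q^b$ and proves the claim.

On $G$, the color $\chi'$ is a function of the signature. Recolor $H$ by the same function. By the claim, the recolored graph has the $t$-deck of $(G,\chi')$, so the two are isomorphic. Signatures include the original colors and $\chi'$ refines $\chi$, so this isomorphism also preserves the original colors. ∎

**Lemma A.3.** *Let $\mu$ be a symmetric $\{0,1\}$-valued function of two colors. Flip each pair $xy$ of $G$ for which $\mu(\chi(x),\chi(y))=1$. If all components of the result have fewer than $t$ vertices, then $(G,\chi)$ is determined by its $t$-deck.*

*Proof.* Apply the same flips to any graph with the same $t$-deck. The decks remain equal. Neither flipped graph has a connected induced subgraph on $t$ vertices, so both have only smaller components.

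The number of components of a given colored type is the number of its induced copies, minus the number of copies inside larger components. These numbers agree in the two graphs by downward induction on size (compare Kostochka & West, 2021, Theorem 6.3). So the flipped graphs are isomorphic as colored graphs, and hence so are the original ones. ∎

## B. Parities of Tree Counts

In this section $100/n\le p\le2\log n/n$ and $G=G_0\triangle R$. For a rooted tree $T$, let $\hom_T(w)$ count the homomorphisms $T\to G$ that send the root to $w$. Set

$$b=\lceil\lg(4\lg n)\rceil,\qquad D=3b+7,\qquad m=2^D\lceil4\lg n\rceil,\qquad M=2^{D+4}m.$$

Then $\log^2n\le M\le(\log n)^{O(1)}$.

We define a family $\mathcal T$ of $2^b$ rooted trees. Start from a path $v_0\dots v_{2b+6}$ rooted at $v_0$ and attach a leaf to $v_2$. For each $i=1,\dots,b$, attach a leaf to exactly one of $v_{2i+1}$ and $v_{2i+2}$. Each tree has $D$ edges, and each vertex has at most two children.

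The initial path is the unique longest path, and its two ends lie at different distances from the nearest branch vertex. So, even as unrooted trees, the members of $\mathcal T$ are pairwise nonisomorphic and have no nontrivial automorphisms.

**Lemma B.1.** *Fix $y\in\mathbb F_2^V$ and $W\subseteq V$ with $|V\setminus W|\le M^2$ and $|W\cap\operatorname{supp}y|\ge M$. Fix $R$ on all pairs not contained in $W$. With probability at least $1-n^{-3}$, some $T\in\mathcal T$ satisfies*

$$P_T:=\sum_w y(w)\hom_T(w)\ne0\quad\text{in }\mathbb F_2.$$

*Proof.* Generate $R[W]$ by drawing a random graph $R^+$ on $W$ with edge probability $2p$, and then keeping each of its edges $e$ according to a fair bit $\xi_e$.

*Finding disjoint copies.* Fix $T\in\mathcal T$ and $M$ roots in $W\cap\operatorname{supp}y$. From each root in turn, try to embed $T$ in $R^+$ from the top down. Use only vertices of $W$ that are neither roots nor previously used. At least $n/2$ such vertices are always available, and the pairs examined at each step are fresh. So each vertex finds its children with probability at least $1/2$, and each attempt succeeds with conditional probability at least $2^{-D-1}$.

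We thus obtain $m$ vertex-disjoint copies, except with probability at most $e^{-m}$. Condition on an $R^+$ for which this succeeds for every $T\in\mathcal T$.

*Bounding the bias.* Let $\emptyset\ne\mathcal S\subseteq\mathcal T$ and $P=\sum_{T\in\mathcal S}P_T$. Choose $T\in\mathcal S$, and fix all bits $\xi_e$ outside its $m$ copies. Then $P$ is a multilinear polynomial of degree at most $D$ in the remaining bits.

A homomorphism can contribute to a monomial of degree $D$ only if it uses $D$ distinct variable edges. Its image is connected, so it is then an isomorphism onto one of the copies. By the choice of $\mathcal T$ there is exactly one such map for each copy, and it sends the root into $\operatorname{supp}y$. Therefore

$$P=\sum_{i=1}^m\ \prod_{e\text{ in copy }i}\xi_e+(\text{terms of degree}<D).$$

Write $\partial_hP(\xi)=P(\xi+h)+P(\xi)$. Applying Cauchy–Schwarz $D$ times gives

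$$\big|\mathbb E(-1)^P\big|^{2^D}\le\mathbb E_{h_1,\dots,h_D}(-1)^{\partial_{h_1}\cdots\partial_{h_D}P}=\big(\mathbb E(-1)^{\det B}\big)^m\le2^{-m}.$$

Here $B$ is a uniform $D\times D$ matrix over $\mathbb F_2$. The equality holds because the $D$-fold derivative of a product of $D$ variables is a permanent, which equals the determinant over $\mathbb F_2$. The last inequality holds because $B$ is invertible with probability between $1/4$ and $1/2$.

Thus $|\mathbb E(-1)^P|\le n^{-4}$, and this remains true after averaging over the fixed bits. By Fourier inversion, all $P_T$ vanish with probability at most $2^{-|\mathcal T|}+n^{-4}\le2n^{-4}$. Adding the earlier failure probability $2^be^{-m}$ proves the lemma. ∎

The *7-core* of a graph is the largest vertex set that induces minimum degree at least 7.

**Lemma B.2.** *W.h.p., for every $u$ in the 7-core of $R$ and every $v\ne u$, some rooted tree $T$ with $O(\log\log n)$ edges satisfies $\hom_T(u)\not\equiv\hom_T(v)\pmod2$.*

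*Proof.* Fix $u\ne v$. Over $\mathbb F_2$, define

$$y_i=A^i(e_u+e_v),\qquad L_i=\operatorname{supp}y_i\setminus(L_0\cup\dots\cup L_{i-1}).$$

We expose $R$ gradually. In step $i=0,1,\dots$, we expose, one at a time, all hidden pairs that meet $L_i$. This determines $y_{i+1}$. The exploration *succeeds* and stops as soon as some $|L_\tau|\ge M$.

We perform at most $\lceil\lg M\rceil$ steps, so we expose the pairs of at most $M^2$ vertices. We abandon the exploration if a vertex is found to have $R$-degree above $\log^2n$. W.h.p. $R$ has no such vertex at all.

*Success separates $u$ and $v$.* On success, $y_\tau$ is determined and all pairs inside $W=V\setminus(L_0\cup\dots\cup L_{\tau-1})$ are still hidden. By Lemma B.1, except with probability $n^{-3}$, some $T\in\mathcal T$ has $\sum_wy_\tau(w)\hom_T(w)\ne0$. Attach a path of length $\tau$ to the root of $T$ and move the root to the other end of that path. The resulting tree separates $u$ and $v$.

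*Core vertices succeed.* Before step $i$, let $y^*$ be the value that $y_{i+1}$ would take if this step found no edge of $R$. The true value differs from $y^*$ in at most $2M^2$ places. So if $|\operatorname{supp}y^*|>M^3$, this step produces success.

In every other step, call a pair $wz$ with $w\in L_i$ *risky* if, when it is exposed, either

- $z\in L_0\cup\dots\cup L_i\cup\operatorname{supp}y^*$, or
- $z$ is an endpoint of an edge already found.

At most $M^6$ pairs are risky in total. The probability that three of them are edges is at most $(M^6p)^3=o(n^{-2})$.

Assume that at most two risky pairs are edges. Call an edge $wz$ found in step $i$ *clean* if it is not risky and no other edge found in that step ends at $z$. Each risky edge spoils at most one non-risky edge, so at most four edges are not clean. For a clean edge we have $y_i(w)=1$ and $y^*(z)=0$. Hence $z\in L_{i+1}$, and $wz$ is the only edge at $z$ found so far.

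Now let $u$ lie in the 7-core. We claim that until success, $L_i$ contains at least $2^i$ core vertices that each have at most one edge found before step $i$. This holds for $i=0$. Each such vertex has at least six hidden edges to core vertices. At least two of these are clean, and clean edges have distinct far ends. This proves the claim by induction, so the exploration succeeds within $\lceil\lg M\rceil$ steps.

A union bound over $u$ and $v$ finishes the proof. ∎

## C. Thinning a Graph with Labeled Vertices

Put $\ell=\lceil\log n\rceil$. Let $N_\Gamma[S]$ denote the set $S$ together with its neighbors in $\Gamma$. We identify a graph with its adjacency matrix.

*Definition C.1.* A graph $\Gamma$ on at most $n$ vertices is *$K$-thin* if $|N_\Gamma[S]|\le K\max(|S|,\ell)$ for every connected set $S$. ◇

For $s\ge\ell$, the number of connected sets of size at most $s$ in a $K$-thin graph is at most

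$$n(eK)^s.\tag{2}$$

Indeed, a breadth-first search specifies such a set by a starting vertex and at most $Ks$ yes/no decisions, of which at most $s$ are yes.

**One stage.** Given $\Gamma$ and a vertex set $Z$, we form *classes* as follows.

- Each $z\in Z$ is a class by itself, named $z$.
- Vertices outside $Z$ with the same nonempty neighborhood in $Z$ form a class, named by that neighborhood.
- The remaining vertices have no class.

The *record* of a vertex consists of the name of its class, if it has one, and its number of neighbors in each class.

Let $Q(x,w)=1/|P|$ if $x$ and $w$ lie in the same class $P$, and let $Q(x,w)=0$ otherwise. Set

$$F=Q\Gamma+\Gamma Q-Q\Gamma Q,\qquad\text{so that}\qquad\Gamma-F=(I-Q)\Gamma(I-Q).$$

The output $\Gamma'$ of the stage is obtained from $\Gamma$ by flipping every pair $xw$ with $F(x,w)\ge1/2$. It has three properties.

- **(S1)** For fixed $\Gamma$ and $Z$, whether a pair is flipped depends only on the records of its two ends.
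- **(S2)** Every edge $xw$ of $\Gamma'$ has $|(\Gamma-F)(x,w)|\ge1/2$.
- **(S3)** The ends of an edge of $\Gamma'$ are at distance at most 5 in $\Gamma$.

The first two follow from the definitions. The third follows from (S2), because two members of one class have a common neighbor.

**Lemma C.1.** *Let $\Gamma$ be $K$-thin, with $K\ge e^2$. Put each vertex in $Z$ independently with probability $1/\log K$. With probability at least $1-n^{-4}$, the graph $\Gamma'$ is $(1500\log^2K)$-thin.*

*Proof.* For a vertex set $S$, consider the rows of $\Gamma$ indexed by $S$ together with one zero row. Call $w$ a *splitter* of $S$ if two of these rows agree on $Z$ but differ at $w$.

*Connected sets have few splitters.* Fix $S$, and partition its $|S|+1$ rows by their entries at the members of $Z$ found so far. While some untested column is nonconstant on a part, test whether that column belongs to $Z$. Each positive test increases the number of parts, so at most $|S|$ tests are positive. Every splitter is eventually tested.

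Let $s=\max(|S|,\ell)$. If $S$ has at least $50s\log^2K$ splitters, then the first $\lceil50s\log^2K\rceil$ tests include at most $s$ positives. This has probability at most $K^{-6s}$. The bound (2) is at most $K^{2s}$. Summing over $s\ge\ell$, we see that with probability at least $1-n^{-4}$, every connected $S$ has fewer than $50\max(|S|,\ell)\log^2K$ splitters. Assume that this holds.

*Few splitters imply thinness.* Let $S'$ be connected in $\Gamma'$. Let $y_x$ be row $x$ of $(I-Q)\Gamma$, and put $Y(w)=\max_{x\in S'}|y_x(w)|$. By (S2), every $\Gamma'$-neighbor $w$ of $S'$ has $Y(w)+(QY)(w)\ge1/2$. Since $\|QY\|_1\le\|Y\|_1$, this gives

$$|N_{\Gamma'}[S']|\le|S'|+4\|Y\|_1.$$

Give each $x\in S'$ a partner. This is a uniformly random member of its class, or the zero row if $x$ has no class. The rows of $x$ and its partner agree on $Z$, and they differ at $w$ with probability $|y_x(w)|$. So for some choice of partners, at least $\|Y\|_1$ columns distinguish some $x\in S'$ from its partner.

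By (S3), the set $S'$ lies in a $\Gamma$-connected set of size at most $5|S'|$. Add each partner, together with a neighbor in $Z$ that connects it. This gives a $\Gamma$-connected set of size at most $7|S'|$ with at least $\|Y\|_1$ splitters. Hence $\|Y\|_1\le350\max(|S'|,\ell)\log^2K$, and the lemma follows. ∎

## Proof of Theorem 2.1

Fix a constant $K_*\ge e^4$ such that $1500\log^2K\le\sqrt K$ for all $K\ge K_*$. Let $\varepsilon=e^{-3}/K_*$, and take $C\ge100$ sufficiently large in terms of $\varepsilon$.

**(1) Independent labels.** Write $R=R'\cup R''$, where $R'$ and $R''$ are independent binomial random graphs, each with edge probability at least $C/(2n)$. Let $U$ be the complement of the 7-core of $R'$.

W.h.p. $|U|\le n/2$. Otherwise, repeatedly deleting vertices of degree at most 6 would give a set of $\lfloor n/2\rfloor$ vertices with at most $3n$ edges leaving it. This has probability at most $2^ne^{-Cn/72}=o(1)$.

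Condition on $R'$ and $R''[U]$, which fixes $\Gamma_0=G[U]$. Let $Z$ consist of the vertices of $U$ with at least seven $R''$-neighbors outside $U$. Vertices join $Z$ independently, each with probability at least $1-\varepsilon/2$. Moreover, $(V\setminus U)\cup Z$ lies in the 7-core of $R$.

**(2) Small components.** Set $K_0=n$ and $K_j=1500\log^2K_{j-1}$, stopping at the first index $r-1$ with $K_{r-1}\le K_*$. Since $K_j\le\sqrt{K_{j-1}}$, we have

$$r=O(\log\log n),\qquad\sum_{j=1}^{r-1}\frac1{\log K_{j-1}}\le\frac12,\qquad\prod_{j=1}^{r-1}K_j\le K_1^2.\tag{3}$$

Take independent random sets $Z_1,\dots,Z_r\subseteq U$. For $j<r$, each vertex joins $Z_j$ independently with probability $1/\log K_{j-1}$. Each vertex joins $Z_r$ independently with probability $1-\varepsilon$. By (3), a vertex avoids all these sets with probability at least $\varepsilon/2$. We may therefore couple them with $Z$ so that all are contained in $Z$.

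For $j<r$, obtain $\Gamma_j$ by applying one stage to $\Gamma_{j-1}$ and $Z_j$. By Lemma C.1, w.h.p. every such $\Gamma_j$ is $K_j$-thin.

In stage $r$, use only the singletons of $Z_r$ as classes. Properties (S1)–(S3) still hold, and this stage simply deletes the edges that meet $Z_r$. By (2), the probability that $\Gamma_r$ has a connected set of size $\ell$ is at most $n(eK_*\varepsilon)^\ell\le1/n$.

Finally, w.h.p. any two rows of $\Gamma_0$ that agree on $Z_r$ differ in fewer than $3\log n$ places, by a union bound over pairs of rows. Fix an outcome in which all these events and the conclusion of Lemma B.2 hold.

**(3) Five colorings.** Let $L=(V\setminus U)\cup Z_1\cup\dots\cup Z_r$, and let $\lambda_j(x)$ be the record of $x\in U$ in stage $j$. Starting from the given vertex attributes $\chi_0$, refine the coloring five times:

- $\chi_1$ gives each vertex of $L$ its own color.
- $\chi_2$ adds the neighborhood of each vertex in $L$.
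- $\chi_3$ adds $\lambda_1$.
- $\chi_4$ adds the degree in $\Gamma_1$.
- $\chi_5$ adds $\lambda_2,\dots,\lambda_r$.

The last three additions concern only vertices of $U$.

The coloring $\chi_2$ determines every adjacency that involves $V\setminus U$. By (S1), $\Gamma_r$ arises from $G[U]$ by flips that depend only on $\chi_5$. Lemma A.3 therefore shows that $(G,\chi_5)$ is determined by its $\ell$-deck.

It remains to show that each $\chi_i$ is $(s,q)$-readable from $\chi_{i-1}$ with $s,q=(\log n)^{O(1)}$. Five applications of Lemma A.2 then prove the theorem. All the primes needed below exist by Bertrand's postulate.

- For $\chi_1$, use Lemma B.2, since $L$ lies in the 7-core of $R$.
- For $\chi_2$, adjacency to a uniquely colored vertex is a $\{0,1\}$-valued rooted count of size 1.
- For $\chi_3$, the classes of stage 1 are determined by $\chi_2$. Two vertices of the same $\chi_2$-color agree on $Z_r$, so their numbers of neighbors in any class differ by less than $3\log n$. Take $s=1$ and $q>3\log n$.
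- For $\chi_4$, adjacency in $\Gamma_1$ is a function of the type of a pair in $(G,\chi_3)$. Degrees in $\Gamma_1$ are at most $K_1\ell$. Take $s=1$ and $q>K_1\ell$.

**(4) The coloring $\chi_5$ is readable.** The number of stages is unbounded, so we must read all the remaining ones at once.

Let $\psi$ be an injective partial map from $U$ to $U$. Call it *$j$-faithful at $v$* if

- $v$ and $\psi(v)$ agree in $\chi_4,\lambda_2,\dots,\lambda_j$, and
- $\psi$ maps the $\Gamma_j$-neighborhood of $v$ onto that of $\psi(v)$.

*Claim.* Let $1\le j<r$. If $\psi$ is $j$-faithful throughout the $\Gamma_j$-ball of radius 7 around $v$, then it is $(j+1)$-faithful at $v$.

Indeed, $\psi$ maps this ball isomorphically onto the corresponding ball around $\psi(v)$. It preserves $\chi_4$ there, so it fixes each vertex of $L$ and maps no other vertex into $L$. Hence it preserves the class names of stage $j+1$ within radius 6, and the records $\lambda_{j+1}$ within radius 5. The claim now follows from (S1) and (S3).

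Vertices outside $U$ already have unique colors, so fix $x\in U$. Put $S_r=\{x\}$. For $j=r-1,\dots,1$, let $S_j$ be the $\Gamma_j$-ball of radius 7 around $S_{j+1}$.

By (S3) and downward induction, $S_j$ is connected in $\Gamma_j$, and $S_{j+1}$ lies in a $\Gamma_j$-connected set of size at most $5|S_{j+1}|$. Thinness gives $|S_j|\le K_j^7\max(5|S_{j+1}|,\ell)$. By (3), the set $S=N_{\Gamma_1}[S_1]$ therefore satisfies

$$|S|\le\ell K_1^{17}=(\log n)^{O(1)}.$$

Let $f(x')$ count the injections $\psi:S\to U$ that send $x$ to $x'$ and preserve both $\chi_4$ and the edges of $\Gamma_1$. This is a rooted count of $(G,\chi_4)$ of size at most $|S|$.

Since $\chi_4$ includes degrees in $\Gamma_1$, every such $\psi$ is 1-faithful on $S_1$. By the claim, it is $j$-faithful on $S_j$ for every $j$. In particular, $f(x')=0$ whenever $\chi_5(x')\ne\chi_5(x)$.

If $x'=x$, then $\psi$ fixes $S_r$, and faithfulness shows successively that it maps $S_{r-1},\dots,S_1,S$ onto themselves. The maps counted by $f(x)$ thus form a group of permutations of $S$. Its order divides $|S|!$, so $f(x)$ is nonzero modulo every prime $q>\ell K_1^{17}$.

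Hence $f$ separates $x$ modulo $q$ from every vertex with a different $\chi_5$-color. This completes the proof. ∎

## Proof of Theorem 2.2

For $p=2\log n/n$, a given vertex has $R$-degree at most 6 with probability $n^{-2+o(1)}$. So w.h.p. the 7-core of $R$ is all of $V$. Let the signature of a vertex $x$ list the parities of $\hom_T(x)$ over all rooted trees $T$ with at most $s$ edges. By Lemma B.2, for some $s=O(\log\log n)$, w.h.p. all vertices of $G$ have distinct signatures.

Suppose that $H$ agrees with $G$ on the homomorphism counts from all trees with at most $2+s\lg(2n^2)$ vertices. The one-vertex tree shows that $H$ has $n$ vertices.

Consider the signatures whose multiplicities in $G$ and $H$ have different parities. If there are any, Lemma A.1 singles one out by at most $\lg(2n)$ conditions. Modulo 2, the indicator of each condition is $\hom_T(x)$ or $1+\hom_T(x)$. A product of rooted tree counts is the count of the tree obtained by identifying their roots. So the sum over $x$ of the product of these expressions is a combination of tree counts on which $G$ and $H$ agree. This contradicts the difference in parity.

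Every signature of $G$ therefore occurs an odd number of times in $H$. Since both graphs have $n$ vertices, signatures define a bijection between their vertex sets.

Now apply the same argument to ordered edges, describing each by the signatures of its two ends. At most $\lg(2n^2)$ conditions are needed. The resulting patterns are two rooted trees joined by an edge, so they are again trees within the size bound. Each ordered pair of signatures thus spans the same number of edges modulo 2 in both graphs. That number is 0 or 1, so the bijection is an isomorphism.

Finally, homomorphism counts from trees with at most $k$ vertices are counts of size $k$, so the $k$-deck determines them. ∎

## Proof of Theorem 2.3

**(a)** Take a connected cubic expander on $N=2\lfloor n/512\rfloor$ vertices, and let $X$ be its square. All degrees of $X$ lie between 3 and 9, and every edge of $X$ lies in a triangle.

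Replace each vertex $v$ of $X$ by a *gadget*. Its vertices are the pairs $(v,z)$, where $z$ is an even-weight binary vector indexed by the edges at $v$. For $uv\in E(X)$, join $(u,z)$ to $(v,z')$ when $z_{uv}=z'_{uv}$. Add isolated vertices to obtain an $n$-vertex graph $G_0$. To *twist* an edge of $X$, replace its equality condition by inequality. Let $G_1$ be any graph with exactly one twisted edge.

*The graphs $G_0$ and $G_1$ are nonisomorphic.* Every homomorphism $X\to G_i$ projects to a homomorphism $X\to X$. The lifts of a fixed projection are the solutions of a linear system over $\mathbb F_2$. This system is homogeneous for $G_0$ and has the same coefficient matrix for $G_1$, so $G_0$ has at least as many lifts. For the identity projection, summing the equations for $G_1$ gives $0=1$. Hence $\hom(X,G_0)>\hom(X,G_1)$.

Also, every edge of $G_0$ or $G_1$ lies in a triangle. This is because any two coordinates of a gadget vertex can be prescribed freely.

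*Adding the noise.* Let $R\sim\mathcal G(n,p)$ with $p\le c/n$. Since $G_0$ has bounded degree, the expected number of edges of $R$ that lie in $G_0$ or in a triangle of $G_0\cup R$ is $O(c)$. For small $c$, with probability at least $0.99$ there are no such edges and $|E(R)|\le cn$.

At most $2cn$ gadgets are then touched by $R$. The untouched vertices of $X$ contain a connected set $Y$ with $|Y|\ge N/4>cn$. Otherwise some union of their components would have size between $N/4$ and $N/2$ with at most $6cn$ expander edges leaving it, which is impossible for small $c$.

Take the twisted edge of $G_1$ inside $Y$, and put $G=G_0\triangle R$ and $H=G_1\triangle R$. The edges that lie in triangles form $G_0$ in $G$ and $G_1$ in $H$. Hence $G\not\cong H$.

*The decks agree.* Toggling two coordinates throughout one gadget moves a twist from one incident edge of $X$ to another. Within $Y$, this operation fixes every endpoint of $R$. So for each $y\in Y$, we can move the twist along a path in $Y$ until it is incident to $y$. This gives a gadget-preserving isomorphism between $G$ and $H$ after the gadget of $y$ is removed.

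For $k\le cn$, group the $k$-sets according to which gadgets they meet. Each group misses the gadget of some $y\in Y$. The corresponding isomorphism matches that group's induced subgraphs in $G$ and $H$ bijectively. So the $k$-decks agree.

**(b)** It suffices to take $k=\lfloor\log n/(8\log\log n)\rfloor$. W.h.p. $\mathcal G(n,p)$ has at least $3n$ edges. W.h.p. each of its $k$-sets also spans fewer than $2k$ edges, since the probability of an exception is at most $(nk^2p^2)^k=o(1)$.

Graphs with the second property have at most $k^{4k}\le\sqrt n$ possible types of induced $k$-vertex subgraphs. They therefore have at most $(n^k+1)^{\sqrt n}=e^{o(n)}$ possible $k$-decks. At most that many of their isomorphism classes are determined by their decks.

Each isomorphism class with at least $3n$ edges has probability at most $n!\,p^{3n}\le e^{-n}$. So the probability that $k$-ary RP identifies $\mathcal G(n,p)$ is $o(1)$. ∎
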